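\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}

\title{Limits to the Common Rescaling of Principal Component Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One justification of the scores plot is that sample principal component scores equal the population scores up to one factor per axis. We determine when this can be true of any estimator. For $n$ normal observations, in any dimension and with any spectrum in which $\lambda_j$ is simple, let $\tau=n^{-1}\sum_{k\ne j}\lambda_k^2/(\lambda_j-\lambda_k)^2$. Count the observations whose ratio of estimated to population $j$th score misses the best common factor by a relative amount $\epsilon\le1$. For the worst eigenvectors, the expected count is at least of order $n\min(1,\tau^{1/2}/\epsilon)$, even if the eigenvalues are known. The sample scores attain this order for $n\ge5$. All the ratios can be made to agree asymptotically if and only if $n^2\tau\to0$, which never happens beyond the first component. This disproves a theorem of Shen et al.\ (2012) for later components, and gives the sharp spike size for the first. We also show that the minimax expected squared sine of the angle to the population score vector is asymptotic to $\min(\tau,1)$, and is attained by the sample scores, whenever $n\to\infty$ and the largest term of $\tau$ tends to zero.
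\end{abstract}

\noindent\emph{Some key words}: Cauchy Distribution; High Dimension; Low Sample Size; Minimax Lower Bound; Principal Component Analysis.

\section{Introduction}

A scores plot is read for the relative positions of its points, so little is lost if each axis is stretched by an unknown factor. Shen et al.\ (2012), motivated by a plot of $180$ tissue samples, argued that under strong spikes this stretching is asymptotically the only error. The following example shows another error. Take $n=180$ normal observations, and let the first eigenvalue dominate the second and the second dominate the sum of the rest. In the limit the first sample score vector has the right direction. The second is orthogonal to it, while the two population score vectors are not orthogonal. By Proposition~\ref{p:cauchy} below, about three in ten of the ratios of sample to population scores on the second axis then differ from their common centre by more than $10\%$. Stronger spikes do not help. We ask whether a different estimator could, and for which spectra a common rescaling is possible at all.

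Much is known about the sample scores. For fixed $n$ and spikes proportional to the dimension $d$, Hellton \& Thoresen (2017) found that they are rotated as well as scaled, and Jung (2022) studied adjustment of the bias. For growing $n$, consistency and limiting correlations in spike models were obtained by Lee et al.\ (2010, 2014), Yata \& Aoshima (2012), Dey \& Lee (2019) and Feldman (2023). Bounds for arbitrary estimators mostly concern a low rank signal in white noise (Cai \& Zhang, 2018; Montanari \& Wu, 2024), or in noise with a limiting spectral distribution (Barbier et al., 2025). Gurdogan \& Shkolnik (2026) showed that, with fixed $n$ and several spikes, the alignment of sample and population eigenvectors cannot be recovered. The closest work to ours is that of Wahl (2022), who used group invariance to bound the risk of estimating eigenspaces for every spectrum, up to a constant, and asked for lower bounds that locate the phase transition. We know of no earlier lower bound for the ratios, and of none for the scores under an arbitrary spectrum.

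Here we show that, for normal data and a simple eigenvalue, a single index $\tau$ settles the question. Theorem~\ref{t:ratio} gives, up to absolute constants, the number of observations that must escape a common rescaling. Theorem~\ref{t:angle} does the same for the angle between the estimated and population score vectors. The lower bounds hold for $n\ge2$, and the sample scores match them for $n\ge5$. Theorem~\ref{t:sharp} gives the exact constant for the angle, and a phase transition at $\tau=1$, when $n\to\infty$ and each single eigenvalue contributes $o(1)$ to $\tau$. No relation between $n$ and $d$ is needed, and the index of the component may grow in proportion to $n$.

\section{Notation and Assumptions}

Let $X=[X_1,\ldots,X_n]$ have independent $N(0,U\Lambda U^T)$ columns. Here $n,d\ge2$, the matrix $U=[u_1,\ldots,u_d]$ is orthogonal, and $\Lambda$ is diagonal with entries $\lambda_1\ge\cdots\ge\lambda_d>0$. Write $\hat\lambda_k$ and $\hat u_k$ for the ordered eigenvalues and the eigenvectors of $n^{-1}XX^T$. The population and sample score vectors are
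\[
S_k=(S_{1,k},\ldots,S_{n,k})^T=\lambda_k^{-1/2}X^Tu_k,\qquad \hat S_k=\hat\lambda_k^{-1/2}X^T\hat u_k .
\]
The $S_k$ are independent $N(0,I_n)$ vectors. For $k\le\min(n,d)$, $\hat S_k$ is the $k$th eigenvector of $X^TX$, scaled to length $n^{1/2}$.

Throughout, $j\le\min(n,d)$ and $\lambda_j$ is a simple eigenvalue. Define
\begin{equation}\label{e:tau}
b_k=\frac{\lambda_k}{\lambda_j-\lambda_k}\quad(k\ne j),\qquad
\tau=\frac1n\sum_{k\ne j}b_k^2,\qquad \delta=\frac1n\max_{k\ne j}b_k^2 .
\end{equation}
Since $b_k<-1$ for $k<j$, every spectrum satisfies
\begin{equation}\label{e:floor}
\tau\ge (j-1)/n .
\end{equation}
Versions of $\tau$ have appeared before. The quantity $1-\tau$ is a finite sample form of the limiting squared correlation in Dey \& Lee (2019), and the terms coming from the spikes occur in Hellton \& Thoresen (2017).

An \emph{estimator} $\tilde S$ is any nonzero vector in $\mathbb R^n$ computed from $X$ and $\Lambda$, possibly with randomization. The matrix $U$ is unknown and unrestricted; in particular, no sparsity is assumed. We use two losses, neither of which charges for the scale or sign of the axis. The first is
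\[
N_\epsilon(\tilde S)=\min_{R>0}\ \#\Bigl\{i:\ \bigl|\log|\tilde S_i/S_{i,j}|-\log R\,\bigr|\ge\epsilon\Bigr\},
\]
the number of observations that escape the best common rescaling. The factor $R$ may depend on the unobserved scores. The second is $\sin^2\theta(\tilde S)$, where $\theta(\tilde S)\in[0,\pi/2]$ is the angle between the lines spanned by $\tilde S$ and $S_j$. Put
\[
\hat\theta=\theta(\hat S_j),\qquad \hat r=E\sin^2\hat\theta,\qquad r^*=\inf_{\tilde S}\sup_U E\sin^2\theta(\tilde S).
\]
The losses of $\hat S_j$ have distributions that do not depend on $U$. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change from line to line.

\section{Attainable Accuracy of Principal Component Scores}

Section~\ref{s:finite} gives bounds for a given sample size and spectrum. Section~\ref{s:hdlss} applies them with $n$ fixed, and Section~\ref{s:grow} lets $n$ grow.

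\subsection{Finite Sample Analysis}\label{s:finite}

The ratios for the sample scores have a simple exact form.

\begin{proposition}\label{p:cauchy}
Choose the sign of $\hat S_j$ so that $\hat S_j^TS_j\ge0$. Then
\[
\frac{\hat S_{i,j}}{S_{i,j}}=\frac{n^{1/2}}{|S_j|}\,(\cos\hat\theta+K_i\sin\hat\theta),\qquad i=1,\ldots,n,
\]
where each $K_i$ is standard Cauchy and independent of $\hat\theta$.
\end{proposition}

The factor $n^{1/2}/|S_j|$, distributed as $(n/\chi^2_n)^{1/2}$, is the random rescaling of Shen et al.\ (2012). The Cauchy term varies between observations. Our first theorem shows that no estimator reduces its effect by more than a constant factor.

\begin{theorem}\label{t:ratio}
For $0<\epsilon\le1$ let $\nu=n\min(1,\tau^{1/2}/\epsilon)$.

(i) Every estimator satisfies
\[
\sup_U E\,N_\epsilon(\tilde S)\ge c\nu,\qquad \sup_U\pr\{N_\epsilon(\tilde S)\ge c\nu\}\ge c\min(\nu,1).
\]

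(ii) If $n\ge5$, then $E\,N_\epsilon(\hat S_j)\le C\nu$.

(iii) If $L=\log\{n\min(1,\tau^{1/2})\}\ge1$, then for every estimator and every $\epsilon>0$, however large,
\[
\inf_U\pr\{N_\epsilon(\tilde S)=0\}\le C(1+\epsilon)/L .
\]
\end{theorem}

Consider any sequence of values of $(n,d,\Lambda,j)$. Say that an estimator \emph{rescales most observations} if $N_\epsilon/n\to0$ in probability, and that it \emph{rescales all observations} if $\pr(N_\epsilon=0)\to1$. In both cases this is required for every $\epsilon>0$, uniformly in $U$. The two notions coincide when $n$ is fixed.

\begin{corollary}\label{c:iff}
Some estimator rescales most observations if and only if $\tau\to0$. Some estimator rescales all observations if and only if $n^2\tau\to0$. In each case the sample scores do so whenever any estimator does.
\end{corollary}

The same index governs the angle.

\begin{theorem}\label{t:angle}
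For all $n\ge2$,
\[
r^*\ge\frac{n-1}{n+2}\,\frac{\tau}{(1+2\tau^{1/2})^2}.
\]
For $n\ge5$ and $\tau\le1/2$,
\begin{equation}\label{e:upper}
\hat r\le\tau\{1+C(\tau^{1/4}+n^{-1/2})\}.
\end{equation}
In particular, $c\min(\tau,1)\le r^*\le\hat r\le C\min(\tau,1)$ for $n\ge5$ and all $\tau$.
\end{theorem}

\subsection{High Dimension, Low Sample Size Analysis}\label{s:hdlss}

Fix $n\ge2$ and $m$, and let $d\to\infty$. The first model of Shen et al.\ (2012) is
\begin{equation}\label{e:m1}
\lambda_{k+1}/\lambda_k\to0\quad(k\le m),\qquad \lambda_{m+1}\asymp\lambda_d\asymp1,
\end{equation}
where $\asymp$ means that the ratio stays bounded away from zero and infinity. For $j\le m$ the other spikes contribute $j-1+o(1)$ to $n\tau$, and the remaining eigenvalues contribute an amount of order $d/\lambda_j^2$. Corollary~\ref{c:iff} therefore gives the following.

\begin{corollary}\label{c:hdlss}
Under \eqref{e:m1}, with $n$ fixed and $j\le m$, some estimator rescales all observations if and only if $j=1$ and $d^{1/2}/\lambda_1\to0$.
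\end{corollary}

\begin{remark}
Theorem 1 of Shen et al.\ (2012) asserts a common rescaling for every $j\le m$ when $d/\lambda_m\to0$. For $j=1$ the spike need only dominate $d^{1/2}$, and no method can manage with less. For $j\ge2$ the assertion is false. The step that fails is the claim in their Lemma 1 that $(\lambda_k/\lambda_j)^{1/2}\hat u_j^Tu_k\to0$ for $k<j$. By \eqref{e:floor}, neither another spectrum nor another estimator can restore the conclusion.
\end{remark}

\subsection{Growing Sample Size Analysis}\label{s:grow}

Now let $n\to\infty$, with $m$ fixed and $d>m$ arbitrary. The second model of Shen et al.\ (2012) is
\begin{equation}\label{e:m2}
\limsup\lambda_{k+1}/\lambda_k<1\quad(k<m),\qquad\lambda_m\to\infty,\qquad\lambda_{m+1}\asymp\lambda_d\asymp1 .
\end{equation}
Here $n\tau\asymp(\lambda_2^2+d)/\lambda_1^2$ for $j=1$, and $n\tau\asymp1+d/\lambda_j^2$ for $2\le j\le m$. Corollary~\ref{c:iff} now reads as follows.

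\begin{corollary}\label{c:grow}
Under \eqref{e:m2}, with $j\le m$, some estimator rescales most observations if and only if $d/(n\lambda_j^2)\to0$. Some estimator rescales all observations if and only if $j=1$ and $n(\lambda_2^2+d)/\lambda_1^2\to0$.
\end{corollary}

\begin{remark}
Theorem 2 of Shen et al.\ (2012) states that the absolute ratios tend to one for $i=1,\ldots,n$. We do not contradict it for a fixed $i$, but under its assumptions it need not hold uniformly in $i$. For $j\ge2$ it never does. Indeed $L\ge(\log n)/2$ in Theorem~\ref{t:ratio}(iii), so for every estimator and suitable $U$, the largest absolute ratio divided by the smallest tends to infinity in probability.
\end{remark}

For large $n$ the best attainable angle can be found exactly, without a spike model.

\begin{theorem}\label{t:sharp}
Let $n\to\infty$, and let $d$, $\Lambda$ and $j$ vary in any way such that $\delta\to0$. Then
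\[
\frac{r^*}{\min(\tau,1)}\to1,\qquad\frac{\hat r}{\min(\tau,1)}\to1 .
\]
If also $\tau\to\tau_0\in(0,1)$, then $\sin^2\hat\theta\to\tau_0$ in probability. With the sign of Proposition~\ref{p:cauchy}, each $\hat S_{i,j}/S_{i,j}$ then converges in distribution to the Cauchy law with centre $(1-\tau_0)^{1/2}$ and scale $\tau_0^{1/2}$.
\end{theorem}

\begin{remark}
Under these conditions, if $\tau\ge1$ no estimator can guarantee a nonvanishing correlation with the population scores. For one spike $\lambda$ above $d-1$ unit eigenvalues, $\tau=(d-1)/\{n(\lambda-1)^2\}$, and the formula for $\hat r$ agrees with Lee et al.\ (2010) and Feldman (2023). The theorem also covers spectra with no bulk. If $\lambda_k=e^{-\alpha k}$ with $\alpha>0$ fixed, then $n\tau=j+O(1)$ and $\delta=O(1/n)$. The best squared correlation is thus $1-j/n+o(1)$, simultaneously for all $j\le\min(n,d)$.
\end{remark}

\begin{remark}
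The condition $\delta\to0$ is automatic when $\tau\to0$, but cannot be dropped in general. For $d=2$, a uniformly random direction in the row space of $X$ has risk $1/2$, while $\tau$ is arbitrarily large if $\lambda_1$ is close to $\lambda_2$.
\end{remark}

\section*{Appendix}

We first prove three lemmas, and then the results of Section 3.

Rescale so that $\lambda_j=1$. Write $z=S_j$ and $z_k=S_k$; sums over $k$ omit $j$. Put
\[
s=z/|z|,\quad P=I-ss^T,\quad W_k=z_kz_k^T-I,\quad T=n\tau,\quad\beta_k=n^{-1/2}b_k,
\]
\[
G=X^TX=zz^T+\sum_k\lambda_kz_kz_k^T,\qquad Y=\sum_kb_kW_k,\qquad M=\sum_kb_k^2z_kz_k^T .
\]
The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The entries of $W_k$ on and above the diagonal are centred and uncorrelated, with variance $2$ on the diagonal and $1$ off it. We also use the standard fact that the $L^p$ norm of a centred quadratic form in normal variables is at most $C_p$ times its $L^2$ norm.

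For the lower bounds it suffices to average over a Haar distributed $U$, independent of the scores. Given the scores, $X$ is then uniform on $\{X:X^TX=G\}$. It can therefore be generated from $G$ and a random element independent of the scores. We condition on this element and on any randomization in the estimator. \emph{In all the lower bounds, $\tilde S$ is thus a function of $G$.}

The first lemma is an integration by parts along rotations that the data cannot detect. Such rotations also underlie the van Trees inequality of Wahl (2022).

\begin{lemma}\label{l:ibp}
Fix $k\ne j$ and let $Z'=(z_l:l\ne j,k)$. Let $\Phi=\Phi(z;G,Z')\in\mathbb R^n$ be measurable. Suppose that, as a function of its first argument, $\Phi$ vanishes at $0$, is Lipschitz with constant bounded by a polynomial in $Z'$, and has a Jacobian $\nabla\Phi$ outside a fixed Lebesgue null set. Then
\begin{equation}\label{e:ibp}
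E(\Phi^TW_kz)=b_k\,E\{\Phi^Tz-z_k^T(\nabla\Phi)z_k\}.
\end{equation}
If moreover $\Phi=\Phi(z;G)$ and $\Phi^Tz=0$, then
\begin{equation}\label{e:ibp2}
E(\Phi^TYz)=-E\tr(M\nabla\Phi).
\end{equation}
\end{lemma}

\begin{proof}
The linear flow $\dot z=\lambda_kz_k$, $\dot z_k=-z$ is periodic, and preserves Lebesgue measure, $G$ and $Z'$. Let $p$ be the joint density of the scores and let $f=z_k^T\Phi$. The integral of $fp$ is unchanged by composition with the flow. We may differentiate under the integral at time zero, since the difference quotients are dominated by a polynomial times a normal density. Along the flow,
\[
\dot f=-z^T\Phi+\lambda_kz_k^T(\nabla\Phi)z_k,\qquad \dot p/p=(1-\lambda_k)z_k^Tz .
\]
Hence $E\{(1-\lambda_k)\Phi^TW_kz-\lambda_k\Phi^Tz+\lambda_kz_k^T(\nabla\Phi)z_k\}=0$, which is \eqref{e:ibp}. Multiplying by $b_k$ and summing gives \eqref{e:ibp2}.
\end{proof}

The second lemma limits how well the data can locate the ratio of two scores. Let $J$ be the antisymmetric matrix with $Jz=(S_{2,j},-S_{1,j},0,\ldots,0)^T$, and put
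\[
t=S_{1,j}/S_{2,j},\qquad\omega=\frac{(Jz)^TM(Jz)}{T|Jz|^2}.
\]
Both depend only on the scores of the first two observations. The variable $t$ is standard Cauchy. Given $z$, $\omega$ is a fixed convex combination of independent $\chi_1^2$ variables. So $\omega$ is independent of $z$, with $E\omega=1$ and $E\omega^2\le3$.

\begin{lemma}\label{l:anti}
Let $0<h\le1$, and let $\phi(\cdot\,;G)\ge0$ be jointly measurable. Suppose that for every $G$ it is lower semicontinuous, vanishes outside $(-h,h)$ and has integral at most $1$. Then
\[
E\{\omega\,\phi(t;G)\}\le1+h\tau^{-1/2}.
\]
\end{lemma}

\begin{proof}
By monotone approximation from below we may assume that $\phi$ is Lipschitz, uniformly in $G$. Let $g_h(x)=h^{-1}(1-|x|/h)_+$, and define $\psi$ by $\psi(-h)=0$ and $\psi'=\phi-g_h\int\phi$. Then $|\psi(x)|\le1\{|x|<h\}$. Take $\Phi=\psi(t)Jz$. It is orthogonal to $z$, and
\[
\nabla\Phi=\psi'(t)(Jz)(Jz)^T/S_{2,j}^2+\psi(t)J
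\]
is bounded. Since $\tr(MJ)=0$, \eqref{e:ibp2} gives
\[
T\,E\{\psi'(t)(1+t^2)\omega\}=-E\{\psi(t)(Jz)^TYz\}.
\]
Given $z$, the variable $(Jz)^TYz$ has second moment $T|Jz|^2|z|^2$. Also $t$ is independent of $(|Jz|,|z|)$. The right side is therefore at most
\[
T^{1/2}\pr(|t|<h)E(|Jz||z|)\le T^{1/2}(2h/\pi)(2n)^{1/2}\le Th\tau^{-1/2}.
\]
Finally, $\phi\le\psi'+g_h$ and $E\{g_h(t)(1+t^2)\omega\}=1/\pi$.
\end{proof}

The third lemma is used for the upper bounds. It adds the other components one at a time while moving the argument of the resolvent. This device comes from the barrier method of Batson et al.\ (2012) and Srivastava \& Vershynin (2013), and a martingale version appears in Cheng \& Montanari (2024). Here the argument lies inside a gap of the spectrum, and we count the eigenvalues on each side, as in the exact separation theorem of Bai \& Silverstein (1999). Define
\[
H=\sum_k\lambda_kz_kz_k^T,\qquad\mu=n+\sum_kb_k,\qquad B=n^{-1/2}(\mu I-H),\qquad\eta=n^{-1}+\delta^{1/2}.
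\]

\begin{lemma}\label{l:res}
Let $\tau\le\bar\tau<1$, and allow $C$ to depend on $\bar\tau$. There is an event $\Omega$, determined by $(z_k)_{k\ne j}$, with $\pr(\Omega^c)\le C\tau\eta$, on which $B$ is invertible and has exactly $j-1$ negative eigenvalues. On $\Omega$ put $A=B^{-1}$, $F_p=\tr A^p$ and
\[
x=F_1-n^{1/2},\quad y=F_2-(1-\tau)^{-1},\quad V=x^2+y^2,\quad D=\|A-n^{-1/2}I\|_F^2 .
\]
Then $V\le1$ on $\Omega$, and
\[
E(F_4;\Omega)\le C\eta,\qquad E(V;\Omega)\le C\tau\eta,\qquad E(D;\Omega)\le\tau/(1-\tau)+C\tau\eta^{1/2}.
\]
\end{lemma}

\begin{proof}
Add the indices $k\ne j$ in any order. At each stage define $B,A,F_p,x,y,V,D$ as above from the indices added so far, replacing $\tau$ by the sum $\tau'$ of their $\beta_k^2$. Initially $A=n^{-1/2}I$, $V=D=0$ and $F_4=1/n$. When $k$ is next, write $\lambda=\lambda_k$, $\beta=\beta_k$ and
\[
a=Az_k,\qquad\zeta=z_k^TAz_k-n^{1/2},\qquad\Xi=1+|\zeta|+|a|^2+\|A\|_F .
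\]
Make the step if $V\le1$ and $|\beta|\Xi\le1/4$. Otherwise stop, and freeze all the variables, including $\tau'$. Let $\Omega$ be the event that every step is made and the final $V$ is at most $1$. When $V\le1$ we have $|x|\le1$ and $F_2\le C$, so each moment of $\Xi$, given the past, is bounded by a constant.

\emph{One step.} The matrix $B$ becomes $B^\circ+\beta I$, where $B^\circ=B-n^{-1/2}\lambda z_kz_k^T$. Since $n^{-1/2}\lambda=(1-\lambda)\beta$,
\[
\det B^\circ/\det B=(1-\lambda)(1-\beta\zeta),\qquad A^\circ=(B^\circ)^{-1}=A+\frac{\beta}{1-\beta\zeta}\,aa^T .
\]
By interlacing, $B^\circ$ has as many negative eigenvalues as $B$, or one more. The determinant shows that it has one more exactly when $\lambda>1$. Next, $\|A^\circ\|_F\le\Xi$, so $\|\beta A^\circ\|\le1/4$. Thus $B^\circ+\beta I=B^\circ(I+\beta A^\circ)$ is invertible and has the inertia of $B^\circ$. This proves the count on $\Omega$.

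Expanding the new inverse $A^\circ(I+\beta A^\circ)^{-1}$ shows that the increment of $A$ is $\beta\Delta_1+\beta^2\Delta_2+\Delta_3$, where
\[
\Delta_1=aa^T-A^2=AW_kA,\qquad\Delta_2=\zeta aa^T-Aaa^T-aa^TA+A^3,
\]
\[
\|\Delta_1\|_1\le\Xi^2,\qquad\|\Delta_2\|_1\le C\Xi^3,\qquad\|\Delta_3\|_1\le C|\beta|^3\Xi^4 .
\]
If $V\le1$ but $|\beta|\Xi>1/4$, the increment is zero, and the same representation holds with $\Delta_3=-\beta\Delta_1-\beta^2\Delta_2$. In both cases the increment of $(1-\tau')^{-1}$ is $\beta^2(1-\tau')^{-2}+O(|\beta|^3\Xi)$.

\emph{Conditional moments.} Condition on a past for which the process has not stopped and $V\le1$. Then $E\Delta_1=0$ and $E\Delta_2=xA^2+A^3$. For integers $p,q\ge0$,
\[
E\tr(A^p\Delta_1A^q\Delta_1)=F_{p+2}F_{q+2}+F_{p+q+4},\qquad E\{\tr(A^p\Delta_1)\}^2=2F_{2p+4}.
\]
Up to $O(|\beta|^3)$, the mean increments are therefore $\beta^2$ times
\begin{align*}
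&xF_2+F_3&&\text{for }x,\\
&2xF_3+3F_4+F_2^2-(1-\tau')^{-2}&&\text{for }y,\\
&4xF_5+10F_6+4F_2F_4+2F_3^2&&\text{for }F_4,\\
&2xF_3+3F_4+F_2^2-2n^{-1/2}(xF_2+F_3)&&\text{for }D.
\end{align*}
To the same accuracy, the increments of $x$ and $y$ have second moments $2\beta^2F_4$ and $8\beta^2F_6$. We have $F_3^2\le F_2F_4$, $|F_5|+F_6\le CF_4\le C$ and $|F_2^2-(1-\tau')^{-2}|\le C|y|$. Marking the new values by $+$, we obtain
\begin{align*}
EF_4^+&\le(1+C\beta^2)F_4+C|\beta|^3,\\
EV^+&\le(1+C\beta^2)V+C\beta^2F_4+C|\beta|^3,\\
ED^+&\le D+\beta^2(1-\tau')^{-2}+C\beta^2(V+F_4)^{1/2}+C|\beta|^3 .
\end{align*}
These inequalities hold trivially for every other past, since nothing then changes.

\emph{Summation.} We have $\sum\beta_k^2=\tau$ and $\sum|\beta_k|^3\le\tau\delta^{1/2}$. Iterating the first inequality gives $EF_4\le C\eta$ at every stage, and the second then gives $EV\le C\tau\eta$. The sum of the terms $\beta^2(1-\tau')^{-2}$ is at most $\int_0^\tau(1-u)^{-2}du=\tau/(1-\tau)$, which gives the bound for $D$. By Markov's inequality, $\pr(\Omega^c)\le EV+C\sum|\beta_k|^3\le C\tau\eta$.
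\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cauchy}]
Write $n^{-1/2}\hat S_j=s\cos\hat\theta+s'\sin\hat\theta$, with $s'$ a unit vector orthogonal to $s$, chosen uniformly among the possibilities if it is not determined. Applying one orthogonal matrix to all the score vectors preserves their law and $\hat\theta$, and applies that matrix to $s$ and $s'$. So, given $\hat\theta$, $(s,s')$ is a uniformly distributed orthonormal pair. The planar vector $(s_i,s_i')$ is then rotation invariant and almost surely nonzero. Hence $K_i=s_i'/s_i$ is standard Cauchy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:angle}]
\emph{Lower bound.} Let $v=\tilde S/|\tilde S|$, $\gamma=v^Ts$ and $w=Pv$, so that the risk is $r=E|w|^2$. Take $\Phi=(vv^T-\gamma^2I)z=|z|\gamma w$. It is orthogonal to $z$, and $\nabla\Phi=vv^T-\gamma^2I-2\gamma sw^T$ has symmetric part $ww^T-\gamma^2P$. By \eqref{e:ibp2},
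\[
E\{\gamma^2\tr(MP)-w^TMw\}=E(|z|\gamma\,w^TYz).
\]
Since $\gamma^2=1-|w|^2$ and $w^TMw\le|w|^2\tr(MP)$,
\[
E\tr(MP)\le E\bigl[|w|\{2\tr(MP)+|z||PYz|\}\bigr].
\]
Each $|Pz_k|^2$ is $\chi^2_{n-1}$, so $E\tr(MP)=T(n-1)$ and $E\{\tr(MP)\}^2\le T^2(n^2-1)$. Also $E(|PYz|^2\mid z)=T(n-1)|z|^2$ and $E|z|^4=n(n+2)$. The Cauchy--Schwarz inequality gives
\[
T(n-1)\le r^{1/2}\,T\{(n-1)(n+2)\}^{1/2}(2+\tau^{-1/2}),
\]
which is the stated bound.

\emph{Upper bound for $\tau<n^{-3}$.} Here $j=1$ by \eqref{e:floor}, and $0<\lambda_k<b_k$. Let $\Gamma=\sum\lambda_kW_k$, which is independent of $z$. Then
\[
E(|P\Gamma s|^2\mid z)\le T(n-1),\qquad E\|\Gamma\|_F^2\le Tn(n+1),\qquad E\|\Gamma\|_F^4\le CT^2n^4 .
\]
The vector $\hat S_1$ is the leading eigenvector of $zz^T+\Gamma$, with eigenvalue at least $|z|^2-\|\Gamma\|$. Applying $P$ to the eigenvector equation gives, for every $n\ge2$,
\begin{equation}\label{e:dk}
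|z|^2\sin\hat\theta\le|P\Gamma s|+2\|\Gamma\|\sin\hat\theta\le3\|\Gamma\|.
\end{equation}
For $n\ge5$, $E|z|^{-4}=\{(n-2)(n-4)\}^{-1}$, so $\hat r\le CT$. This proves \eqref{e:upper} for $5\le n\le8$. For $n\ge9$ we have $E|z|^{-8}\le Cn^{-4}$, and \eqref{e:dk} gives $\sin\hat\theta\le|P\Gamma s|/|z|^2+6\|\Gamma\|^2/|z|^4$. Hence $\hat r^{1/2}\le\tau^{1/2}(1+C/n)+CT$. As $T\le(\tau/n)^{1/2}$, \eqref{e:upper} follows.

\emph{The sample score vector.} Let $n\ge5$ and $\tau\le\bar\tau<1$, and condition on an outcome in the event $\Omega$ of Lemma~\ref{l:res}. The vector $z$ is still standard normal. Put
\[
a=Az,\qquad\zeta=z^TAz-n^{1/2},\qquad\rho=3|\zeta|\,\|A\|/|a|^2,
\]
and suppose that $\rho\le1$. For $|\xi|\le\xi_0=3|\zeta|/(2|a|^2)$ we have $\|\xi A\|\le\rho/2$. So $B+\xi I=B(I+\xi A)$ is invertible with $j-1$ negative eigenvalues, and
\[
z^T(B+\xi I)^{-1}z-n^{1/2}=\zeta-\xi\,a^T(I+\xi A)^{-1}a .
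\]
The last quadratic form is at least $2|a|^2/3$, so the right side vanishes at some $\xi\in[-\xi_0,\xi_0]$. For this $\xi$,
\begin{equation}\label{e:vec}
e=(B+\xi I)^{-1}z=(I+\xi A)^{-1}a
\end{equation}
is an eigenvector of $G=H+zz^T$ with eigenvalue $\mu+n^{1/2}\xi$. Exactly $j-1$ eigenvalues of $H$ exceed this number, and none equals it. By interlacing it is the $j$th eigenvalue of $G$ and is simple. Thus $e$ is parallel to $\hat S_j$.

On $\Omega$ we have $F_2\ge F_1^2/n\ge1/4$ and $E(\zeta^8\mid A)\le C$. Moreover
\[
\pr(|a|^2<F_2/2\mid A)\le CF_4^4/F_2^8\le C\|A\|^8 .
\]
Therefore
\begin{equation}\label{e:rho}
E\{\min(\rho,1)^8\mid A\}\le C\|A\|^8 .
\end{equation}

\emph{Upper bound for $n^{-3}\le\tau\le1/2$.} Take $\bar\tau=1/2$. From \eqref{e:vec},
\[
(n^{1/2}+\xi)e=z+(I+\xi A)^{-1}(n^{1/2}A-I)z .
\]
So $\sin\hat\theta\le(1+\rho)|(n^{1/2}A-I)s|$ when $\rho\le1$. Given $A$, the variable $|(n^{1/2}A-I)s|^2$ has mean $D$ and second moment at most $3D^2$. Using \eqref{e:rho}, $\|A\|\le n^{-1/2}+D^{1/2}$ and $D\le C$, we find that the conditional mean of $\sin^2\hat\theta$ is at most
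\[
D+CD\|A\|+C\|A\|^8\le D+C(n^{-1/2}D+D^{3/2}+n^{-4}).
\]
On $\Omega$, $D=\tau/(1-\tau)+y-2n^{-1/2}x$. Hence $E(D^2;\Omega)\le C\tau(\tau+\eta)$, and the Cauchy--Schwarz inequality gives $E(D^{3/2};\Omega)\le C\tau(\tau+\eta)^{1/2}$. Now take expectations, add $\pr(\Omega^c)$, and use $\eta\le n^{-1}+\tau^{1/2}$ and $n^{-4}\le\tau/n$. This proves \eqref{e:upper}. The last assertion of the theorem follows since $\hat r\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ratio}]
Form $p=\lfloor n/2\rfloor\ge n/3$ disjoint pairs of observations. Each pair has its own variables $(t,\omega)$, and these are independent between pairs. Call a pair \emph{matched} if its two values of $\log|\tilde S_i/S_{i,j}|$ are finite and differ by less than $2\epsilon$. Whatever $R$ is, an unmatched pair contains an observation counted in $N_\epsilon$.

For $0<h_0<h\le1$, give each pair the weight
\[
Q=\omega|t|^{-1}1\{h_0<|t|<h\}.
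\]
From the Cauchy density,
\begin{equation}\label{e:Q}
EQ\ge\pi^{-1}\log(h/h_0),\qquad EQ^2\le2/h_0 .
\end{equation}
The pair is matched only if $\log|t|$ lies in an open interval of length $4\epsilon$ that is determined by $G$. The integral of $1/|t|$ over such $t$ is $8\epsilon$. So Lemma~\ref{l:anti} gives, for every $\epsilon>0$,
\begin{equation}\label{e:match}
E(Q;\text{matched})\le8\epsilon(1+h\tau^{-1/2}).
\end{equation}

(i) Take $h=\nu/n$ and $h_0=he^{-32\pi}$. Then $EQ\ge32$, while the right side of \eqref{e:match} is at most $16$. By the Cauchy--Schwarz inequality,
\[
\pr(|t|<h,\ \text{unmatched})\ge16^2/EQ^2\ge ch .
\]
Let $N'\le N_\epsilon$ count the unmatched pairs with $|t|<h$. Then $EN'\ge c\nu$. The number of all pairs with $|t|<h$ is binomial with mean at most $\nu$, so $E(N'^2)\le\nu+\nu^2$. The Paley--Zygmund inequality gives $\pr(N'\ge EN'/2)\ge c\min(\nu,1)$.

(ii) In Proposition~\ref{p:cauchy} take $R=n^{1/2}\cos\hat\theta/|S_j|$. Observation $i$ is counted only if $|K_i|\tan\hat\theta>\epsilon/2$. If $\sin\hat\theta\le1/2$, this has conditional probability at most $4\tan\hat\theta/(\pi\epsilon)\le2\sin\hat\theta/\epsilon$. If $\sin\hat\theta>1/2$, the last bound exceeds $1$. Hence $EN_\epsilon(\hat S_j)\le n\min(1,2\hat r^{1/2}/\epsilon)$, and Theorem~\ref{t:angle} applies.

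(iii) Take $h=\min(1,\tau^{1/2})$ and $h_0=1/n$. By \eqref{e:Q} and Chebyshev's inequality, the total weight of the pairs is below $pL/(2\pi)$ with probability at most $C/L^2$. By \eqref{e:match} and Markov's inequality, the total weight of the matched pairs reaches $pL/(2\pi)$ with probability at most $32\pi\epsilon/L$. When $N_\epsilon=0$ the two totals are equal, so one of these events occurs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:iff}]
Necessity follows from the two bounds of Theorem~\ref{t:ratio}(i) with $\epsilon=1$, since $N_\epsilon/n\le1$. Sufficiency follows from Theorem~\ref{t:ratio}(ii) for the terms of the sequence with $n\ge5$. For those with $n\le4$, \eqref{e:dk} shows that $\hat\theta\to0$ in probability when $\tau\to0$, and Proposition~\ref{p:cauchy} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
Passing to subsequences, assume that $\tau\to\tau_0\in[0,\infty]$. Theorem~\ref{t:angle} covers $\tau_0=0$, so let $\tau_0>0$.

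\emph{Upper bound.} There is nothing to prove if $\tau_0\ge1$. If $\tau_0<1$, Lemma~\ref{l:res} gives $\pr(\Omega)\to1$, and $F_4\to0$ and $F_2\to(1-\tau_0)^{-1}$ in probability. Then $\rho\to0$ in probability by \eqref{e:rho}. By \eqref{e:vec}, the angle between $\hat S_j$ and $a=Az$ tends to zero. Given $A$, $|a|^2$ has mean $F_2$ and variance $2F_4$. Also $z^Ta=n^{1/2}+O_p(1)$. Thus, in probability,
\[
\cos^2\hat\theta=\frac{(z^Ta)^2}{|z|^2|a|^2}+o_p(1)\to1-\tau_0 .
\]
Hence $\hat r\to\tau_0$, and Proposition~\ref{p:cauchy} gives the Cauchy limit.

\emph{Lower bound.} Since $\delta\to0$, we can choose a set of indices $k\ne j$ over which $\kappa=\sum\beta_k^2$ satisfies $\kappa\le1$ and $\kappa\to\kappa_0=\min(\tau_0,1)$. From now on all indices $k$ lie in this set. Fix an integer $\ell_0$, on which constants may depend. Let $Y_0=I$ and
\[
Y_\ell=n^{-\ell}\sum_{k_1,\ldots,k_\ell\ \mathrm{distinct}}b_{k_1}\cdots b_{k_\ell}\,W_{k_1}\cdots W_{k_\ell},\qquad1\le\ell\le\ell_0 .
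\]
Let $Y_\ell^{(k)}$ be the same sum with the index $k$ excluded. These sums resemble the self-avoiding walk estimators of Hopkins \& Steurer (2017). Here they are built from unobserved scores and serve as test functions.

We first compute second moments. Two products $W_{k_1}\cdots W_{k_\ell}$ with different index sets are orthogonal for the inner product $E\tr(\,\cdot^T\cdot\,)$. For two orderings of the same set, expand the trace as a sum over pairs of walks $(i_0,\ldots,i_\ell)$ and $(i_0',\ldots,i_\ell')$ in $\{1,\ldots,n\}$, with $i_0=i_0'$ and $i_\ell=i_\ell'$. A term has nonzero mean only if each $W_k$ is evaluated at the same unordered pair in both walks, and the mean is then at most $2^\ell$. If $i_0,\ldots,i_\ell$ are distinct, this forces the walks and the orderings to coincide, and the mean is $1$. There are $O(n^\ell)$ other choices of the first walk, each with $O(1)$ possible partners. So the inner product is $n^{\ell+1}+O(n^\ell)$ for equal orderings, and $O(n^\ell)$ otherwise. With $\sigma=\sum_{\ell=0}^{\ell_0}\kappa_0^\ell$, it follows that
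\begin{equation}\label{e:mom}
\frac1nE\Bigl\|\sum_{\ell=0}^{\ell_0}Y_\ell\Bigr\|_F^2\le\sigma+o(1),\qquad
\frac1nE\|Y_\ell^{(k)}\|_F^2\le C,\qquad
\frac1nE\|Y_\ell-Y_\ell^{(k)}\|_F^2\le C\delta .
\end{equation}

Let $v=\tilde S/|\tilde S|$ and $q_\ell=n^{-1}E\{(v^Tz)(v^TY_\ell z)\}$. All error terms below are uniform over estimators. We have $q_0=E\cos^2\theta(\tilde S)+o(1)$. For $\ell\ge1$, write $Y_\ell=n^{-1}\sum_kb_kY_{\ell-1}^{(k)}W_k$, and apply \eqref{e:ibp} with $\Phi=(v^Tz)(Y_{\ell-1}^{(k)})^Tv$. This gives
\[
q_\ell=\sum_k\frac{\beta_k^2}{n}E\{(v^Tz)(v^TY_{\ell-1}^{(k)}z)\}-\sum_k\frac{\beta_k^2}{n}E\{(v^Tz_k)(v^TY_{\ell-1}^{(k)}z_k)\}.
\]
The matrices $Y_{\ell-1}$ and $Y^{(k)}_{\ell-1}$ are independent of $z$. So, by \eqref{e:mom}, the first sum is $\kappa q_{\ell-1}+O(\delta^{1/2})$. The matrix $Y_{\ell-1}^{(k)}$ is also independent of $z_k$. By \eqref{e:mom} and two uses of the Cauchy--Schwarz inequality, the square of the second sum is at most
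\[
\frac Cn\,E\sum_k\beta_k^2(v^Tz_k)^2\le\frac Cn\Bigl(1+E\Bigl\|\sum_k\beta_k^2W_k\Bigr\|_F\Bigr)\le C(n^{-1}+\delta^{1/2}).
\]
The last step uses $E\|\sum\beta_k^2W_k\|_F^2=n(n+1)\sum\beta_k^4\le2n^2\delta$. By induction, $q_\ell=\kappa_0^\ell q_0+o(1)$. Summing over $\ell$ and using \eqref{e:mom} once more,
\[
\sigma q_0+o(1)=\frac1nE\Bigl\{(v^Tz)\,v^T\sum_{\ell=0}^{\ell_0}Y_\ell z\Bigr\}\le q_0^{1/2}\{\sigma+o(1)\}^{1/2}.
\]
Hence $q_0\le1/\sigma+o(1)$. As $\ell_0\to\infty$, $1/\sigma\to1-\kappa_0$, so $\liminf r^*\ge\min(\tau_0,1)$. Since $r^*\le\hat r$, the proof is complete.
\end{proof}

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Bai, Z. D. \& Silverstein, J. W. (1999). Exact separation of eigenvalues of large dimensional sample covariance matrices. \emph{Ann. Probab.} \textbf{27}, 1536--55.

Barbier, J., Camilli, F., Xu, Y. \& Mondelli, M. (2025). Information limits and Thouless--Anderson--Palmer equations for spiked matrix models with structured noise. \emph{Phys. Rev. Research} \textbf{7}, 013081.

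Batson, J., Spielman, D. A. \& Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} \textbf{41}, 1704--21.

Cai, T. T. \& Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Ann. Statist.} \textbf{46}, 60--89.

Cheng, C. \& Montanari, A. (2024). Dimension free ridge regression. \emph{Ann. Statist.} \textbf{52}, 2879--912.

Dey, R. \& Lee, S. (2019). Asymptotic properties of principal component analysis and shrinkage-bias adjustment under the generalized spiked population model. \emph{J. Mult. Anal.} \textbf{173}, 145--64.

Feldman, M. J. (2023). Spiked singular values and vectors under extreme aspect ratios. \emph{J. Mult. Anal.} \textbf{196}, 105187.

Gurdogan, H. \& Shkolnik, A. (2026). Recovery limits for eigenvector alignment in HDLSS spiked covariance models. arXiv:2609.23081.

Hellton, K. H. \& Thoresen, M. (2017). When and why are principal component scores a good tool for visualizing high-dimensional data? \emph{Scand. J. Statist.} \textbf{44}, 581--97. arXiv:1401.2781.

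Hopkins, S. B. \& Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. In \emph{Proc. 58th IEEE Symp. Foundations of Computer Science}, 379--90.

Jung, S. (2022). Adjusting systematic bias in high dimensional principal component scores. \emph{Statist. Sinica} \textbf{32}, 939--59.

Lee, S., Zou, F. \& Wright, F. A. (2010). Convergence and prediction of principal component scores in high-dimensional settings. \emph{Ann. Statist.} \textbf{38}, 3605--29.

Lee, S., Zou, F. \& Wright, F. A. (2014). Convergence of sample eigenvalues, eigenvectors, and principal component scores for ultra-high dimensional data. \emph{Biometrika} \textbf{101}, 484--90.

Montanari, A. \& Wu, Y. (2024). Fundamental limits of low-rank matrix estimation with diverging aspect ratios. \emph{Ann. Statist.} \textbf{52}, 1460--84.

Shen, D., Shen, H., Zhu, H. \& Marron, J. S. (2012). High dimensional principal component scores and data visualization. arXiv:1211.2679.

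Srivastava, N. \& Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.} \textbf{41}, 3081--111.

Wahl, M. (2022). Lower bounds for invariant statistical models with applications to principal component analysis. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{58}, 1565--89. arXiv:2005.06869.

Yata, K. \& Aoshima, M. (2012). Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. \emph{J. Mult. Anal.} \textbf{105}, 193--215.

\endgroup
\end{document}
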